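\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Cao--Dang Characterization of Nash Equilibrium in Behavioral Strategies through a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash equilibrium in behavioral strategies (NashEBS) asks each player to maximize a payoff function that need not be concave in his own strategy. For finite extensive-form games with perfect recall, Cao and Dang showed that this requirement is equivalent to linear optimality conditions at single information sets, stated with an extra strategy profile and self-independent beliefs. Their proof uses two backward inductions, an interchange of maxima and sums, and a separate argument for the converse. We prove the same theorem by telescoping a difference of two products. The result is a form of the known performance difference identity, and its terms are exactly the local payoffs in the characterization. Both implications then follow from the fact that a sum of nonnegative numbers vanishes only when every term does. For the same class of games, the argument also gives a player's exact gain from deviating and a proof of Cao and Dang's characterization of subgame perfect equilibrium.
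\end{abstract}

\noindent{\bf Keywords}: Extensive-Form Game, Perfect Recall, Nash Equilibrium in Behavioral Strategies, Local Sequential Rationality, Performance Difference Identity

\section{Introduction}

In an extensive-form game, a behavioral strategy prescribes a lottery at each information set of a player. A profile of such strategies is a Nash equilibrium in behavioral strategies (NashEBS), following Nash~\cite{Nash}, when no player gains by changing any number of his lotteries at once. A player's payoff is affine in each lottery but need not be concave in all of them jointly. Testing one information set at a time is therefore not enough, as discussed in Myerson~\cite{Myerson}: an unused action may look unattractive only because the player plans to continue badly after it.

Cao and Dang~\cite[Theorem 2]{CD} found a local test that is both necessary and sufficient in finite games with perfect recall. They evaluate each action under the assumption that its owner continues with an extra strategy. That strategy must itself be locally optimal under beliefs computed from the moves of chance and the other players. Their proof, the only one of which we are aware, has four parts. A backward induction with three cases shows that passing to the extra strategy after an information set preserves the payoff. A second backward induction, with two cases, shows that the extra strategy is an optimal continuation. An interchange of maxima and sums then yields the equilibrium inequality. Finally, the converse is argued separately for a specially constructed extra profile. Backward induction is also the method of their subsequent paper~\cite{CD2} on weak sequential rationality.

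Several earlier works relate local to global optimality. Hendon et al.~\cite{HJS} and Perea~\cite{Perea} established the one-deviation principle under consistency conditions on beliefs. Such a principle addresses the optimality of the extra strategy, but leaves its comparison with the original strategy to be done. In the sequence form of von Stengel~\cite{vS}, best responses solve a linear program, and Cao and Dang's condition on the original strategy is a counterpart of its complementary slackness condition. A proof along that route has to introduce realization plans and match the dual variables with conditional payoffs by a recursion over information sets. Closest to our argument is the performance difference identity of Kakade and Langford~\cite{KL} for Markov decision processes. In extensive-form games, related decompositions underlie the regret bounds of Zinkevich et al.~\cite{ZJBP}, Farina et al.~\cite{FKS}, and Bai et al.~\cite{BJMY}, and an exact version appears in Tian et al.~\cite[Theorem 1]{TGJ}. Telescoping the probability of a terminal history is also a known device; see, for instance, Li et al.~\cite{LLZZ}. We claim neither the identity nor this device as new.

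Our contribution is the observation that the theorem of Cao and Dang is the equality case of a single telescoped sum. Their local payoff uses the original strategy before an action and the extra strategy after it. This is precisely the pattern that arises when one product is changed into another factor by factor. The resulting proof treats both implications together and relies on no outside result. It needs no recursion for values, no one-deviation principle, no duality, and no interchange of maxima. Of the four parts of the original proof, only the backward selection of an extra profile remains. The proof also shows slightly more: every locally optimal extra profile can serve in the test, and the amount by which the test fails is the player's gain from a best response.

Section~\ref{games} fixes the notation. Section~\ref{main} states and proves the characterization of NashEBS. Section~\ref{spe} deduces the characterization of subgame perfect equilibrium, whose proof is omitted in~\cite{CD}. Section~\ref{ex} works through an example, and Section~\ref{end} concludes.

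\section{Extensive-Form Games and Behavioral Strategies}\label{games}

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall, possibly with chance moves, as in Osborne and Rubinstein~\cite{OR}. We label the actions so that each belongs to just one information set or one chance history. Table~\ref{notation} lists the notation, which is that of~\cite{CD} with fewer indices.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{notation}
\begin{tabular}{l|l}
\hline
Symbol & Meaning\\
\hline
$N$ & Players, excluding chance\\
$Z$; $u^i:Z\to\mathbb{R}$ & Terminal histories; payoff function of player $i$\\
$\mathcal{I}_i$; $A(I)$ & Information sets of player $i$; actions available at $I$\\
$\langle h,a,g\rangle$ & History $h$, then action $a$, then a possibly empty string of actions $g$\\
$\beta=(\beta^i,\beta^{-i})$ & Behavioral strategy profile\\
$\beta^{-I}$ & The profile $\beta$ without its lottery at $I$\\
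$\beta(a)$ & Probability of action $a$ under $\beta$, fixed by $\Gamma$ for a chance action\\
$\mu$ & Belief system: a probability vector $(\mu(h):h\in I)$ for each $I$\\
\hline
\end{tabular}
\end{table}

{\bf Perfect recall} means that all histories in a set $I\in\mathcal{I}_i$ contain the same sequence $X(I)$ of actions of player $i$. For $I,J\in\mathcal{I}_i$, we say that $J$ {\bf follows} $I$ if $X(J)$ contains an action of $A(I)$. In that case $X(I)$ is a proper initial segment of $X(J)$. Hence no history passes through an information set twice. Moreover, among the sets of player $i$ met along a history through $I$, those that follow $I$ are exactly those met after $I$.

For a string of actions $g=\langle a_1,\ldots,a_L\rangle$, let $\omega(g|\beta)=\prod_{k=1}^L\beta(a_k)$, an empty product being $1$. The probability of reaching $I$ and the expected payoff of player $i$ are
\[
\omega(I|\beta)=\sum_{h\in I}\omega(h|\beta)\qquad\text{and}\qquad u^i(\beta)=\sum_{z\in Z}u^i(z)\,\omega(z|\beta).
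\]

\begin{definition}[{\bf NashEBS}, Nash~\cite{Nash}]\label{nash}
A profile $\beta^*$ is a NashEBS if, for each $i\in N$, the strategy $\beta^{*i}$ maximizes $u^i(\beta^i,\beta^{*-i})$ over all behavioral strategies $\beta^i$.
\end{definition}

Two payoffs are attached to an action $a\in A(I)$ with $I\in\mathcal{I}_i$ in~\cite[Eqs.~(5) and (8)]{CD}:
\begin{align*}
u^i((a,\beta^{-I})\land I)&=\sum_{z=\langle h,a,g\rangle\in Z}u^i(z)\,\omega(h|\beta)\,\omega(g|\beta),\\
u^i(a,\beta^{-I},\mu|I)&=\sum_{z=\langle h,a,g\rangle\in Z}u^i(z)\,\mu(h)\,\omega(g|\beta).
\end{align*}
Both sums run over the terminal histories containing $a$. Each such history has a unique form $\langle h,a,g\rangle$, and $h\in I$.

\section{A Proof of the Characterization of Nash Equilibrium in Behavioral Strategies}\label{main}

Let $\beta$ and $\tilde\beta$ be two profiles and let $I\in\mathcal{I}_i$. The profile $\varrho^i_I(\beta,\tilde\beta)$ agrees with $\tilde\beta$ at the information sets of player $i$ that follow $I$, and with $\beta$ everywhere else. Along a history $\langle h,a,g\rangle$ with $a\in A(I)$, it thus agrees with $\beta$ on $h$ and with $(\tilde\beta^i,\beta^{-i})$ on $g$. We write $W(a)$ and $V(a)$ for the two payoffs of $a$ at this profile:
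\begin{align}
W(a)&=u^i((a,\varrho^i_I(\beta^{-I},\tilde\beta))\land I)=\sum_{z=\langle h,a,g\rangle\in Z}u^i(z)\,\omega(h|\beta)\,\omega(g|\tilde\beta^i,\beta^{-i}),\label{W}\\
V(a)&=u^i(a,\varrho^i_I(\beta^{-I},\tilde\beta),\mu|I)=\sum_{z=\langle h,a,g\rangle\in Z}u^i(z)\,\mu(h)\,\omega(g|\tilde\beta^i,\beta^{-i}).\label{V}
\end{align}

Let $\mathcal{S}^i(h|\beta)$ be the product of $\beta(a)$ over the actions $a$ in $h$ that do not belong to player $i$, and let $\mathcal{S}^i(I|\beta)=\sum_{h\in I}\mathcal{S}^i(h|\beta)$. The beliefs of player $i$ are {\bf self-independent} at $\beta$ if
\begin{equation}\label{belief}
\mathcal{S}^i(I|\beta)\,\mu(h)=\mathcal{S}^i(h|\beta)\qquad\text{for all } I\in\mathcal{I}_i\text{ and }h\in I.
\end{equation}
Note that $\beta^i$ appears in neither Eq.~\eqref{V} nor Eq.~\eqref{belief}.

\begin{lemma}\label{lem}
Let $\beta$ and $\tilde\beta$ be any profiles, and let $\mu$ satisfy Eq.~\eqref{belief} for player $i$. Then:\\
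(a) $W(a)=\omega(I|\beta)V(a)$ for all $I\in\mathcal{I}_i$ and $a\in A(I)$;\\
(b) $u^i(\tilde\beta^i,\beta^{-i})-u^i(\beta)=\sum_{I\in\mathcal{I}_i}\sum_{a\in A(I)}(\tilde\beta(a)-\beta(a))W(a)$.
\end{lemma}

\begin{proof}
(a) By perfect recall, $\omega(h|\beta)=\omega(X(I)|\beta)\,\mathcal{S}^i(h|\beta)$ for every $h\in I$. Multiplying Eq.~\eqref{belief} by $\omega(X(I)|\beta)$ therefore gives $\omega(I|\beta)\mu(h)=\omega(h|\beta)$. Now compare Eqs.~\eqref{W} and~\eqref{V}.

(b) Put $\gamma=(\tilde\beta^i,\beta^{-i})$ and fix $z\in Z$. Change the factors of $\omega(z|\gamma)$ into those of $\omega(z|\beta)$ one at a time, from first to last. The successive differences add up to
\[
\omega(z|\gamma)-\omega(z|\beta)=\sum_{(h,a,g):\,\langle h,a,g\rangle=z}\omega(h|\beta)\,(\gamma(a)-\beta(a))\,\omega(g|\gamma).
\]
The middle factor is $\tilde\beta(a)-\beta(a)$ if $a$ belongs to player $i$, and zero otherwise. Multiply by $u^i(z)$, sum over $z\in Z$, and collect the terms of each action $a$ using Eq.~\eqref{W}.
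\end{proof}

From now on, $W^*$ and $V^*$ denote $W$ and $V$ evaluated at a triple $(\beta^*,\tilde\beta^*,\mu^*)$.

\begin{definition}[{\bf NashEBS through Local Sequential Rationality}, Cao and Dang~\cite{CD}]\label{local}
A profile $\beta^*$ is a NashEBS if there are an extra profile $\tilde\beta^*$ and a belief system $\mu^*$ such that, for all $i\in N$, $I\in\mathcal{I}_i$, and $a',a''\in A(I)$:\\
(i) $W^*(a'')>W^*(a')$ implies $\beta^*(a')=0$;\\
(ii) $V^*(a'')>V^*(a')$ implies $\tilde\beta^*(a')=0$;\\
(iii) $\mu^*$ satisfies Eq.~\eqref{belief} at $\beta^*$.
\end{definition}

The first assertion below is Theorem~2 of~\cite{CD}. It follows from the second, which is what we prove.

\begin{theorem}\label{thm}
In a finite extensive-form game with perfect recall, Definitions~\ref{nash} and~\ref{local} describe the same profiles. More precisely, every profile $\beta^*$ admits a pair $(\tilde\beta^*,\mu^*)$ satisfying (ii) and (iii), and for any such pair, $\beta^*$ satisfies Definition~\ref{nash} if and only if (i) holds.
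\end{theorem}

\begin{proof}
To obtain a pair, define $\mu^*$ on $I\in\mathcal{I}_i$ by Eq.~\eqref{belief} if $\mathcal{S}^i(I|\beta^*)>0$, and arbitrarily otherwise. The values of $V^*$ on $A(I)$ depend on $\tilde\beta^*$ only at sets $J$ that follow $I$, and for these $X(J)$ is longer than $X(I)$. We may thus visit the sets $I$ in order of decreasing length of $X(I)$ and let $\tilde\beta^*$ choose at each a maximizer of $V^*$ with probability one. Then (ii) and (iii) hold.

Now take any pair satisfying (ii) and (iii), and fix a player $i$. For $I\in\mathcal{I}_i$ and $a\in A(I)$, let
\[
\ell(a)=\max_{a'\in A(I)}V^*(a')-V^*(a)\ \ge\ 0.
\]
By Lemma~\ref{lem}(a), property (i) for player $i$ says that
\begin{equation}\label{slack}
\omega(I|\beta^*)\,\beta^*(a)\,\ell(a)=0\qquad\text{for all } I\in\mathcal{I}_i\text{ and }a\in A(I).
\end{equation}
Let $\beta=(\beta^i,\beta^{*-i})$ with $\beta^i$ arbitrary. Since Eqs.~\eqref{V} and~\eqref{belief} do not involve $\beta^i$, Lemma~\ref{lem} applies to $(\beta,\tilde\beta^*,\mu^*)$, with $V=V^*$ on the actions of player $i$. It gives
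\begin{equation}\label{gap}
\begin{aligned}
u^i(\tilde\beta^{*i},\beta^{*-i})-u^i(\beta^i,\beta^{*-i})
&=\sum_{I\in\mathcal{I}_i}\omega(I|\beta)\sum_{a\in A(I)}(\tilde\beta^*(a)-\beta(a))V^*(a)\\
&=\sum_{I\in\mathcal{I}_i}\sum_{a\in A(I)}\omega(I|\beta)\,\beta(a)\,\ell(a),
\end{aligned}
\end{equation}
where the second equality holds because $\sum_{a\in A(I)}\tilde\beta^*(a)V^*(a)=\max_{a\in A(I)}V^*(a)$ by (ii).

Every term of the last sum is nonnegative, so $\tilde\beta^{*i}$ is a best response to $\beta^{*-i}$. Hence $\beta^{*i}$ is a best response if and only if the sum vanishes at $\beta^i=\beta^{*i}$, which is to say, if and only if Eq.~\eqref{slack} holds. As $i$ was arbitrary, the theorem follows.
\end{proof}

Because $\tilde\beta^{*i}$ is a best response whether or not $\beta^*$ is an equilibrium, Eq.~\eqref{gap} at $\beta=\beta^*$ also measures the failure of (i).

\begin{corollary}\label{cor}
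For any profile $\beta^*$ of $\Gamma$, any pair satisfying (ii) and (iii), and any $i\in N$,
\[
\max_{\beta^i}u^i(\beta^i,\beta^{*-i})-u^i(\beta^*)=\sum_{I\in\mathcal{I}_i}\sum_{a\in A(I)}\omega(I|\beta^*)\,\beta^*(a)\,\ell(a).
\]
\end{corollary}

\section{A Proof of the Characterization of Subgame Perfect Equilibrium in Behavioral Strategies}\label{spe}

A history together with all its extensions forms a subgame $G$, with that history as its root, if every information set that meets $G$ lies in $G$. A subgame is again a finite game with perfect recall.

\begin{definition}[{\bf Subgame Perfect Equilibrium}, Selten~\cite{Selten}]\label{selten}
A profile $\beta^*$ is subgame perfect if it induces a NashEBS in each subgame.
\end{definition}

Write $\omega_G$, $\mathcal{S}^i_G$, and $W_G$ for the quantities $\omega$, $\mathcal{S}^i$, and $W$ computed in $G$, that is, with the actions leading to the root of $G$ left out of the products. By Eq.~\eqref{V}, the value $V(a)$ of an action in $G$ is the same in $G$ as in $\Gamma$, and hence so is $\ell(a)$. The subgames containing a given information set $I$ are nested, because their roots all lie on any one history of $I$. Let $G(I)$ be the smallest of them. Definition~5 of~\cite{CD} then reads as follows.\footnote{In~\cite{CD}, $W_{G(I)}$ is written with the symbol $\Diamond$, and the belief weights of $h\in I$ are computed in the smallest subgame containing the last action of $h$. That subgame is $G(I)$ unless $h$ is itself the root of a subgame. In the latter case $I=\{h\}$, and both versions of (iii$'$) reduce to $\mu^*(h)=1$.}

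\begin{definition}[{\bf Subgame Perfection through Local Sequential Rationality}, Cao and Dang~\cite{CD}]\label{localspe}
A profile $\beta^*$ is subgame perfect if there is a pair $(\tilde\beta^*,\mu^*)$ that satisfies (ii) of Definition~\ref{local} and, for all $i\in N$ and $I\in\mathcal{I}_i$:\\
(i$'$) $W^*_{G(I)}(a'')>W^*_{G(I)}(a')$ implies $\beta^*(a')=0$, for all $a',a''\in A(I)$;\\
(iii$'$) $\mathcal{S}^i_{G(I)}(I|\beta^*)\,\mu^*(h)=\mathcal{S}^i_{G(I)}(h|\beta^*)$ for all $h\in I$.
\end{definition}

Since Theorem~\ref{thm} allows any pair satisfying (ii) and (iii), a single pair can be used in all subgames. This yields Theorem~5 of~\cite{CD}.

\begin{theorem}\label{thmspe}
In a finite extensive-form game with perfect recall, Definitions~\ref{selten} and~\ref{localspe} describe the same profiles.
\end{theorem}

\begin{proof}
Given $\beta^*$, the construction in the proof of Theorem~\ref{thm}, with $\mathcal{S}^i_{G(I)}$ in place of $\mathcal{S}^i$, produces a pair satisfying (ii) and (iii$'$). Fix any such pair. It suffices to show that $\beta^*$ satisfies Definition~\ref{selten} if and only if (i$'$) holds.

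Let $G$ be a subgame containing $I\in\mathcal{I}_i$. All histories in $I$ share the path from the root of $G$ to the root of $G(I)$. So there are constants $c,c'\ge0$ such that, for all $h\in I$,
\[
\mathcal{S}^i_G(h|\beta^*)=c\,\mathcal{S}^i_{G(I)}(h|\beta^*)\qquad\text{and}\qquad\omega_G(h|\beta^*)=c'\,\omega_{G(I)}(h|\beta^*).
\]
By the first equality, the restriction of our pair to any subgame satisfies (iii) there, as well as (ii). Apply Theorem~\ref{thm} to each subgame, with (i) in the form of Eq.~\eqref{slack}. We find that $\beta^*$ satisfies Definition~\ref{selten} if and only if
\[
\omega_G(I|\beta^*)\,\beta^*(a)\,\ell(a)=0
\]
for every information set $I$, every $a\in A(I)$, and every subgame $G$ containing $I$. By the second equality, these equations hold for all such $G$ exactly when they hold for $G=G(I)$. By Lemma~\ref{lem}(a) applied in $G(I)$, that is property (i$'$).
\end{proof}

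\section{An Illustrative Example}\label{ex}

\begin{example}
We revisit the game of~\cite[Example 1]{CD}, with some actions renamed. Player~1 chooses $A$ or $B$. After $A$, player~2 chooses $L$ or $R$, and after $\langle A,R\rangle$, player~1 chooses $C$ or $D$. Player~3 chooses $E$ or $F$ at the information set $\{\langle A,R,D\rangle,\langle B\rangle\}$. Player~1 receives $1$ at $\langle A,L\rangle$, $2$ at $\langle A,R,C\rangle$, $4$ at $\langle A,R,D,F\rangle$, $3$ at $\langle B,F\rangle$, and $0$ after $E$.

Let $\beta^*(A)=x$, $\beta^*(C)=y$, $\beta^*(R)=r$, and $\beta^*(F)=1$. Then $V^*(C)=2$ and $V^*(D)=4$, so (ii) forces $\tilde\beta^*(D)=1$. This gives $V^*(A)=1+3r$ and $V^*(B)=3$. Writing $t^+=\max\{t,0\}$, Corollary~\ref{cor} shows that the largest gain available to player~1 is
\[
x\,(2-3r)^++(1-x)\,(3r-2)^++2xry.
\]
For $x=0$, the gain vanishes exactly when $r\le\frac23$, which is the restriction on the first type of equilibria found in~\cite{CD}. For $x=0$ and $y=r=1$, no change at a single information set helps player~1, yet the gain equals $1$. The extra strategy detects it because it values $A$ with the continuation $D$.
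\end{example}

\section{Conclusions}\label{end}

For finite games with perfect recall, the characterization of Cao and Dang comes down to Eq.~\eqref{gap}. Property (iii) makes the same conditional payoffs valid for every strategy of a player, property (ii) makes every term of the sum nonnegative, and property (i) states that every term vanishes at $\beta^*$. The same equation gives the exact gain from deviating and, read in each subgame, the characterization of subgame perfect equilibrium.

\end{document}
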